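# Approximation Algorithms for the Minimum Partial Multi-Cover Problem with Disks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimum weight partial multi-cover problem with disks (MinPartMC). The input consists of $n$ points on the plane, each with a covering requirement, $m$ weighted disks of arbitrary radii, and an integer $k$. The task is to select disks of minimum total weight so that at least $k$ points meet their requirements. For general set systems this problem contains the minimization form of densest subgraph, and Li, Ran and Zhang asked whether geometry makes the combination of partial cover and multi-cover easier. Let $N=n+m$, and let $\lambda$ be the smaller of the maximum requirement and the ratio between the largest and smallest weights. We give a $(1+\varepsilon)$-approximation in time $2^{\mathrm{poly}(\lambda,\log N,1/\varepsilon)}$. This is a quasi-polynomial time approximation scheme for unit weights with arbitrary requirements, and for arbitrary weights with polylogarithmic requirements. In randomized polynomial time, we obtain ratio $O(\log^2N)$ for all instances and $O(\log N)$ for unit weights. Finally, when weights and requirements are both unrestricted, there is no PTAS under the Exponential Time Hypothesis, even for $k=n$.

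**Keywords:** Partial cover · Multi-cover · Disk · Approximation scheme · Separator

## 1 Introduction

A wireless sensor network has to tolerate failures, so an important target should be watched by several sensors. It also has to save energy, so it may be reasonable to give up targets that are expensive to watch. The first concern leads to *multi-cover* problems and the second to *partial cover* problems. Each of them alone can be approximated about as well as ordinary set cover.

Their combination is the *minimum partial set multi-cover* problem (MinPSMC). Every element $x$ has a requirement $d(x)$, and we seek a cheapest collection of sets such that at least $k$ elements $x$ lie in at least $d(x)$ chosen sets. An element covered $d(x)-1$ times counts for nothing, and this makes the problem much harder. With the vertices of a graph as sets, its edges as elements, and all requirements equal to two, MinPSMC asks for the fewest vertices spanning $k$ edges. This is the minimization form of the densest subgraph problem.

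At the end of their paper on minimum power partial cover, Li, Ran and Zhang [11] point to this difficulty and ask whether geometry can ease it. We answer this question for given disks on the plane, with no assumption on their radii or their density.

### 1.1 Related Works

For general MinPSMC, Ran *et al.* [22] showed the connection with densest subgraph. By a result of Manurangsi [14], it excludes polylogarithmic ratios in polynomial time under the Exponential Time Hypothesis (ETH). Shi *et al.* [23] gave a bicriteria algorithm that satisfies $(1-\varepsilon)k$ elements and whose ratio grows linearly with the maximum requirement.

For *weighted disk cover*, the quasi-uniform sampling of Varadarajan [24] and Chan *et al.* [3] gives a constant ratio. Mustafa *et al.* [16] obtained a quasi-polynomial time approximation scheme (QPTAS), also for halfspaces in $\mathbb R^3$. Inamdar and Varadarajan [9] extended the constant ratio to *partial cover*. For *multi-cover*, constant ratios are due to Chekuri *et al.* [4] for unit weights and to Bansal and Pruhs [2] for general weights. Raman and Ray [18] obtained ratio $2+\varepsilon$ for unit weights.

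The known results on *geometric partial multi-cover* concern special cases. For intervals on a line, there is a 2-approximation [21] and a PTAS [12], and the problem is NP-complete [25]. For unit squares, Ran *et al.* [20] gave a PTAS when every point requires all squares containing it. The maximum exposure problem [10] is a budgeted problem with the same kind of requirements. Ran *et al.* [19] gave a PTAS for the minimum power version when the requirements are bounded by a constant. In that version each sensor chooses its own radius, whereas our disks are given and cannot be enlarged. To our knowledge, no polylogarithmic ratio was known for partial multi-cover with given disks.

### 1.2 Contribution

Let $N$ be the total number of points and disks, $r$ the maximum requirement, and $\rho$ the ratio between the largest and smallest weights.

Our main result (Theorem 1) is a deterministic $(1+\varepsilon)$-approximation in time $2^{\mathrm{poly}(\min\{\rho,r\},\log N,1/\varepsilon)}$. Neither $k$ nor any requirement is relaxed. In particular, the unit weight problem has a QPTAS for arbitrary requirements, and so it is not APX-hard unless NP has quasi-polynomial time algorithms. The result also holds for halfspaces in $\mathbb R^3$.

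For arbitrary weights and requirements, we give a randomized polynomial time algorithm with expected ratio $O(\log^2N)$, which improves to $O(\log N)$ for unit weights (Theorem 2).

We then show that an approximation scheme needs some restriction (Theorem 3). Even for $k=n$, there is no PTAS under ETH, and the dependence on $\min\{\rho,r\}$ cannot be removed from Theorem 1 unless NP has quasi-polynomial time algorithms. Thus the scheme of [16] does not extend to the weighted multi-cover problem of [2], under the latter assumption.

Our scheme uses the separator recursion of Adamaszek and Wiese [1], in the polyhedral form introduced in [16]. Separators are of no use for points lying in many chosen disks. Sampling only estimates how often such points are covered, and an estimate does not decide whether a requirement is met. The new idea is to group the disks into a few types and to demand slightly more disks of each type than the optimum uses. If a type runs out, its contribution to every point is known exactly. Otherwise its surplus absorbs the sampling error.

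## 2 The Problem and a Preprocessing

For a family $F$ of disks and a point $x$, denote by $F(x)$ the members of $F$ containing $x$.

**Definition 1 (MinPartMC).** *We are given a set $X$ of $n$ points on the plane with positive integer requirements $d(x)$, a family $\mathcal D$ of $m$ disks with positive weights $w(D)$, and an integer $1\le k\le n$. A subfamily $F\subseteq\mathcal D$ satisfies $x$ if $|F(x)|\ge d(x)$. The goal is to find a subfamily of minimum weight that satisfies at least $k$ points.*

Each member of $\mathcal D$ can be selected at most once. We assume that the instance is feasible and write $opt$ for its optimal value. Let $N=n+m$ and $\lambda=\min\{\rho,r\}$. Logarithms are to base two, and running times omit a factor polynomial in the bit length of the input.

We first round the weights in a standard way. Let $0<\varepsilon\le1$. As in [11], guess the largest weight $w^*$ in an optimal solution and delete all heavier disks. Replace each remaining weight $w(D)$ by the least number $w^*(1+\varepsilon)^{-i}$, with $i\ge0$ an integer, that is at least $\max\{w(D),\varepsilon w^*/m\}$. The new weight is at most $(1+\varepsilon)(w(D)+\varepsilon w^*/m)$, which gives the following.

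**Lemma 1.** *No weight decreases in the rounding, and any two new weights have ratio at most $\min\{\rho,m/\varepsilon\}$. For the correct guess, the new optimum lies between $w^*$ and $(1+\varepsilon)^2opt$.*

Next, lift each point $(x_1,x_2)$ to $(x_1,x_2,x_1^2+x_2^2)$. Each disk becomes the halfspace below a plane. After moving these planes slightly outward, we may assume that *the halfspaces are open and no point of $X$ lies on a bounding plane*. In Section 3 we identify disks with these halfspaces.

Fix a closed box $\Omega\supseteq X$. Consider the $m$ bounding planes and the six planes of $\Omega$, and let $\Gamma$ be the set of points of $\Omega$ that are the unique common point of three of them. Then $|\Gamma|=O(m^3)$.

The *sign vector* of a halfspace on a finite set $V\subseteq\mathbb R^3$ records whether each point of $V$ is inside it, on its boundary, or outside its closure. These vectors correspond to the faces of an arrangement of $|V|$ hyperplanes through the origin of $\mathbb R^4$, so there are $O(1+|V|^3)$ of them. We also need a standard sampling fact.

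**Lemma 2.** *Suppose a family has weight at most $W$, and $\ell\ge1$ subfamilies are given, each of weight more than $\delta W$. Then some set of at most $1+\delta^{-1}\ln\ell$ members meets all of them.*

*Proof.* Draw $1+\lfloor\delta^{-1}\ln\ell\rfloor$ members independently, with probabilities proportional to weight. Each subfamily is missed with probability less than $1/\ell$. □

## 3 A Separator Algorithm

We first solve a problem in which the number of disks of each type is prescribed, and then apply the result to MinPartMC.

### 3.1 Algorithm After the Preprocessing

Let $\mathcal P$ be a partition of a family $\mathcal U\subseteq\mathcal D$ into nonempty *types*, where all disks of a type $\tau$ have the same weight $w_\tau$. A *profile* on $\mathcal P$ assigns an integer $0\le a(\tau)\le|\tau|$ to each type. Its weight is $w(a)=\sum_\tau a(\tau)w_\tau$. A family $F\subseteq\mathcal U$ *realizes* $a$ if $|F\cap\tau|=a(\tau)$ for every $\tau$, and *dominates* $a$ if $|F\cap\tau|\ge a(\tau)$ for every $\tau$. A profile on a finer partition *refines* $a$ if its values inside each $\tau\in\mathcal P$ add up to $a(\tau)$.

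Denote by $\mathcal P[V]$ the partition obtained by splitting the types according to sign vectors on $V$. For $Z\subseteq\mathcal U$, the partition $\mathcal P[V,Z]$ further makes each disk of $Z$ a type by itself.

A profile $q$ *secures* $x$ if every family dominating $q$ satisfies $x$. This is easy to test, since it is equivalent to

$$\sum_\tau\max\{0,\;q(\tau)-|\tau\setminus\tau(x)|\}\ge d(x).$$

The algorithm is recursive, and each call has three steps.

(i) Guess a finer partition and a slightly larger profile $q$, called the *quota*. It is meant to secure the points that lie in a large part of the unknown solution.

(ii) Guess two polytopes containing the other satisfied points, and solve one subproblem for each.

(iii) Unite the two solutions and add disks until the quota is met.

Let $h$ be the least integer with $(4/3)^h>m^2/\varepsilon$. For a sufficiently large absolute constant $c$, set

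$$\theta=\frac{\varepsilon}{12h},\qquad \frac1\delta=\left\lceil\frac{c\log^3N}{\theta^2}\right\rceil,\qquad s=\left\lceil c\Big(\frac{\lambda\log N}{\theta\delta}\Big)^3\right\rceil,$$

$$T=\left\lceil c\,\varepsilon^{-1}\log(N/\varepsilon)\,(sh)^3\right\rceil,\qquad t=\lceil 2T/\theta\rceil.$$

The numbers $h,s,T,t$ are polynomially bounded in $\lambda$, $\log N$ and $1/\varepsilon$.

---

**Algorithm 1.** $Cover(Y,d,a)$

**Input:** Points $Y\subseteq X$, integer requirements $d\le r$ (possibly nonpositive), and a profile $a$ on a partition $\mathcal P$ of a family $\mathcal U$.

**Output:** A subfamily of $\mathcal U$ dominating $a$.

1. Let $W\leftarrow w(a)$. If $W=0$, return $\emptyset$.
2. Run lines 3–7 for every choice of
   - sets $V,V_1,V_2\subseteq\Gamma$ of size at most $s$, and $Z\subseteq\mathcal U$ of size at most $t$;
   - a profile $a'$ on $\mathcal P'=\mathcal P[V,Z]$ that refines $a$ and has $a'(\{D\})=1$ for all $D\in Z$;
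   - a profile $q\ge a'$ on $\mathcal P'$ with $w(q)\le(1+\theta)W$;
   - a profile $a''$ on $\mathcal P'[V_1\cup V_2]$ that refines $a'$.
3. Let $E$ be the union of the types $\tau\in\mathcal P'$ with $q(\tau)=|\tau|$. For $i=1,2$, let $\mathcal U_i$ consist of the disks of $\mathcal U\setminus E$ containing a point of $V_i$, and let $a_i$ be the restriction of $a''$ to $\mathcal U_i$.
4. Discard the choice unless $w(a_1),w(a_2)\le3W/4$ and the restriction of $a''$ to $\mathcal U_1\cap\mathcal U_2$ has weight at most $\theta W$.
5. Let $Y_0$ be the points of $Y$ secured by $q$. Let $Y_1\leftarrow(Y\setminus Y_0)\cap\operatorname{conv}V_1$ and $Y_2\leftarrow(Y\setminus(Y_0\cup Y_1))\cap\operatorname{conv}V_2$.
6. Let $d'(x)\leftarrow d(x)-|E(x)|$, and $F_i\leftarrow Cover(Y_i,d',a_i)$ for $i=1,2$.
7. Form a *candidate* from $F_1\cup F_2$ by adding, in each type of $\mathcal P'$, just enough disks to dominate $q$.
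8. Return a candidate satisfying the most points of $Y$.

---

The restrictions in lines 3 and 4 are well defined, because each $\mathcal U_i$ is a union of types of $\mathcal P'[V_1\cup V_2]$. The first call, at depth 0, always uses the partition of $\mathcal D$ by weight.

**Lemma 3.** *Every call at depth $h$ has $W=0$. In a call at smaller depth, $\mathcal P[V]$ has at most $T$ types whenever $|V|\le s$. The total running time is $N^{O(h(s+T+t))}$.*

*Proof.* By Lemma 1, the first profile weighs at most $m^2/\varepsilon$ times the smallest disk weight. By line 4, a profile at depth $h$ is therefore lighter than any disk, so its weight is zero.

Since $Z\subseteq E$, the disks singled out in line 2 are not passed down. So at depth $j$, the type of a disk is determined by its weight and its sign vector on at most $3sj$ points. There are $O(\varepsilon^{-1}\log(N/\varepsilon))$ distinct weights. Hence for $j<h$ the partition $\mathcal P[V\cup V_1\cup V_2]$ has at most $T$ types, and every partition in line 2 has at most $T+t$. Thus line 2 has $N^{O(s+T+t)}$ choices, each making at most two recursive calls. □

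The next lemma is the key to meeting large requirements exactly. Its sampling step follows Clarkson [5].

**Lemma 4.** *Consider a call with $W>0$, and let $F$ realize $a$. There are $V,Z,a',q$ as in line 2 such that $F$ realizes $a'$, and $q$ secures every point $x\in Y$ that is satisfied by $F$ and has $w(F(x)\setminus E)>\delta W$.*

*Proof.* Once $V$ and $Z\subseteq F$ are chosen, we let $a'$ be the profile realized by $F$.

*Case 1: $\lambda=r$.* Apply Lemma 2 repeatedly to obtain disjoint $Z_1,\dots,Z_r\subseteq F$, where $Z_j$ meets every family $F(x)\setminus(Z_1\cup\dots\cup Z_{j-1})$, $x\in Y$, of weight more than $\delta W$. Their union $Z$ has size at most $r(1+\delta^{-1}\ln n)\le t$. Take $V=\emptyset$ and $q=a'$, so that $Z\subseteq E$. If $w(F(x)\setminus E)>\delta W$, then every $Z_j$ meets $F(x)$, and so $|E(x)|\ge r\ge d(x)$. Every family dominating $q$ contains $E$, and hence $x$ is secured.

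*Case 2: $\lambda=\rho$.* Let $\eta=\theta\delta/(4\rho)$. For $x\in X$ and $\sigma\subseteq\Gamma$ with $|\sigma|\le4$, define

$$F(x,\sigma)=\{D\in F(x):\sigma\not\subseteq\overline D\},$$

where $\overline D$ is the closure of $D$. There are $N^{O(1)}$ such families. By Lemma 2 with unit weights, some $R\subseteq F$ of size $O(\eta^{-1}\log N)$ meets all those with more than $\eta|F|$ members. Let $V$ consist of the points of $\Gamma$ determined by planes of $R$ and $\Omega$. Then $|V|\le(|R|+6)^3\le s$.

We claim that for every $x\in X$,

$$\text{all but at most }\eta|F|\text{ disks of }F(x)\text{ lie in types }\tau\in\mathcal P[V]\text{ with }\tau(x)=\tau.\tag{1}$$

Indeed, the polytope $\Omega\cap\bigcap_{D\in R(x)}\overline D$ contains $x$, and its vertices belong to $V$. By Carathéodory's theorem, $x\in\operatorname{conv}\sigma$ for a set $\sigma$ of at most four of these vertices. The family $R$ misses $F(x,\sigma)$, so $|F(x,\sigma)|\le\eta|F|$. Now let $D\in F(x)\setminus F(x,\sigma)$, and let $D'$ have the same type as $D$. Then $\sigma\subseteq\overline{D'}$, and thus $x\in\overline{D'}$. Since $x$ is on no bounding plane, $x\in D'$. This proves (1).

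Let $Z$ consist of the disks of $F$ whose type in $\mathcal P[V]$ contains fewer than $2/\theta$ disks of $F$. By Lemma 3, $|Z|\le t$. For $\tau\in\mathcal P'$, set

$$q(\tau)=\min\{|\tau|,\ \lceil(1+\theta/2)a'(\tau)\rceil\}.$$

Every type has $a'(\tau)=0$, or $a'(\tau)=|\tau|=1$, or $a'(\tau)\ge2/\theta$. In each case $a'(\tau)\le q(\tau)\le(1+\theta)a'(\tau)$, so $q$ is allowed in line 2.

Suppose $F$ satisfies $x$ and $w(F(x)\setminus E)>\delta W$. Let $b=|F(x)\setminus E|$. Weights differ by a factor of at most $\rho$, so $b>\delta|F|/\rho$, that is, $\eta|F|<\theta b/4$. By (1), at least $(1-\theta/4)b$ disks of $F(x)\setminus E$ lie in types of $\mathcal P'$ all of whose members contain $x$. These types are disjoint from $E$, so they have $q(\tau)\ge(1+\theta/2)a'(\tau)$. Therefore any family dominating $q$ covers $x$ at least

$$|E(x)|+(1+\theta/2)(1-\theta/4)\,b\ \ge\ |E(x)|+b\ \ge\ |F(x)|\ \ge\ d(x)$$

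times. □

The remaining points are handled by the separator theorem of Lipton and Tarjan [13]. It states that the vertex set $U$ of a planar graph with nonnegative vertex costs can be partitioned into $A_1,A_2,S$ so that no edge joins $A_1$ to $A_2$, each $A_i$ carries at most two thirds of the cost, and $|S|\le\sqrt{8|U|}$.

**Lemma 5.** *Let $W>0$ and let $G\subseteq\mathcal D$ have weight at most $W$. There are $V_1,V_2\subseteq\Gamma$ of size at most $s$ with the following properties, where $G_i$ consists of the disks of $G$ containing a point of $V_i$.*

*(a) Every $x\in X$ with $w(G(x))\le\delta W$ lies in $\operatorname{conv}V_1$ or in $\operatorname{conv}V_2$.*

*(b) $w(G_1),w(G_2)\le3W/4$ and $w(G_1\cap G_2)\le\theta W$.*

*Proof.* Call $w(G(y))$ the *load* of a point $y\in\Omega$. A trial consists of $1/\delta$ independent draws. Each draw returns $D\in G$ with probability $w(D)/W$, and nothing with the remaining probability. Removing the drawn halfspaces from $\Omega$ leaves a possibly empty polytope with $O(1/\delta)$ vertices, all in $\Gamma$. A point of load $\mu$ belongs to this polytope with probability $(1-\mu/W)^{1/\delta}$. This is at least $1/4$ if $\mu\le\delta W$, and it is always at most $e^{-\mu/(\delta W)}$.

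Make $\lceil4\ln(4n)\rceil$ independent trials. With probability at least $3/4$, every point described in (a) lies in one of the polytopes. By a union bound over $\Gamma$ and the trials, with probability at least $3/4$ all vertices of all the polytopes have load $O(\delta W\log N)$. Fix an outcome with both properties. Let $K$ be the convex hull of the polytopes and $U$ its vertex set. Then $U\subseteq\Gamma$, $|U|=O(\delta^{-1}\log N)\le s$, and each point of $U$ has load $O(\delta W\log N)$. If $K$ is empty, take $V_1=V_2=\emptyset$.

Otherwise, let $H$ be the planar graph on $U$ formed by the edges of $K$ and by diagonals triangulating its two-dimensional faces. Here $K$ counts as a face of itself. Fix $v_0\in U$. We use two properties of $H$.

First, the vertices inside any open halfspace induce a connected subgraph, if there are any. This is because each vertex has a monotone edge path to the face of $K$ lying farthest inside the halfspace, and the graph of that face is connected.

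Second, every point of $K$ lies in the convex hull of $v_0$ and a clique of $H$. For $\dim K\le2$ this is immediate. For $\dim K=3$, follow the ray from $v_0$ through the point until it leaves $K$ through a triangle of $H$.

Charge the weight of each disk of $G$ that meets $U$ to one vertex inside it, and apply the separator theorem with these costs. Move $v_0$ into $S$ and put $V_i=A_i\cup S$. Every clique is contained in $V_1$ or in $V_2$, so the second property gives (a).

The disks of $G$ meeting $S$ have total weight

$$O\big(\sqrt{\delta^{-1}\log N}\cdot\delta W\log N\big)\le\theta W,$$

by the choice of $\delta$. By the first property, any other disk of $G_i$ contains vertices of $A_i$ only. It is therefore charged to $A_i$ and does not belong to $G_{3-i}$. So $w(G_1\cap G_2)\le\theta W$ and $w(G_i)\le(2/3+\theta)W\le3W/4$. □

**Lemma 6.** *A call at depth $j$ returns a family that dominates $a$, has weight at most $(1+2\theta)^{h-j}w(a)$, and satisfies at least as many points of $Y$ as any family realizing $a$.*

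*Proof.* We use backward induction on $j$. If $W=0$, only the empty family realizes $a$ and the claim holds. By Lemma 3 this covers $j=h$. Now suppose $W>0$.

Every candidate dominates $q$, and hence $a$. To bound its weight, let $W_0$ be the weight of $a''$ outside $\mathcal U_1\cup\mathcal U_2$. By line 4,

$$W_0+w(a_1)+w(a_2)\le(1+\theta)W.$$

Each $F_i$ dominates $a_i$. So adding disks of weight $W_0$ to $F_1\cup F_2$ gives a family dominating $a''$, and hence $a'$. Further disks of weight at most $w(q)-w(a')\le\theta W$ make it dominate $q$. Line 7 adds no more weight than this. With $\beta=(1+2\theta)^{h-j-1}$, the candidate therefore weighs at most

$$\beta w(a_1)+\beta w(a_2)+W_0+\theta W\le\beta(1+2\theta)W.$$

Next let $F$ realize $a$. Take $V,Z,a',q$ from Lemma 4, take $V_1,V_2$ from Lemma 5 with $G=F\setminus E$, and let $a''$ be the profile realized by $F$. Then $G_i=F\cap\mathcal U_i$ realizes $a_i$, so this choice passes line 4. In particular, a candidate exists. By Lemmas 4 and 5(a), every point of $Y$ satisfied by $F$ lies in one of the disjoint sets $Y_0,Y_1,Y_2$.

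The candidate satisfies all of $Y_0$. Let $x\in Y_i$ with $i\in\{1,2\}$. Since $x\in\operatorname{conv}V_i$, every halfspace containing $x$ contains a point of $V_i$. Hence $F(x)\subseteq E\cup G_i$. So if $F$ satisfies $x$, then $|G_i(x)|\ge d'(x)$. By induction, $F_i$ meets the requirement $d'$ at no fewer points of $Y_i$ than $G_i$ does. The candidate contains the disjoint families $E$ and $F_i$, so it meets the requirement $d$ at all these points. Summing over $Y_0,Y_1,Y_2$ completes the proof. □

### 3.2 The Whole Algorithm

For every guess of $w^*$, round the weights and partition the disks by weight. Run $Cover(X,d,a)$ for every profile $a$ on this partition. Among all outputs satisfying at least $k$ points, return one of least original weight.

**Theorem 1.** *For every $\varepsilon\in(0,1]$, MinPartMC has a deterministic $(1+\varepsilon)$-approximation running in time $2^{\mathrm{poly}(\lambda,\log N,1/\varepsilon)}$, where $\lambda=\min\{\rho,r\}$. The same holds for points and halfspaces in $\mathbb R^3$.*

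*Proof.* Consider the correct guess and the profile $a$ realized by an optimal solution of the rounded instance. By Lemmas 1 and 6, the output satisfies at least $k$ points and has weight at most

$$(1+2\theta)^hw(a)\le e^{\varepsilon/6}(1+\varepsilon)^2opt\le(1+7\varepsilon)\,opt.$$

Running the algorithm with $\varepsilon/7$ gives the ratio. There are at most $m(m+1)^T$ initial calls, so Lemma 3 gives the running time. The proof used no property of the lifted instance other than that it consists of points and halfspaces. □

## 4 An LP-Rounding Algorithm

We now allow arbitrary weights and requirements and ask for polynomial time. The plan is to find $k$ points that have a cheap fractional multi-cover, and then to round that cover. Grouping points by their LP values is a familiar step, used for MinPSMC in [23]. Shallow cuttings were applied to multi-cover in [4].

For $f\in[0,1]^{\mathcal D}$, write $w(f)=\sum_Dw(D)f_D$ and $w_x(f)=\sum_{D\in\mathcal D(x)}w(D)f_D$. We say that $f$ *satisfies* $x$ if $\sum_{D\in\mathcal D(x)}f_D\ge d(x)$. We use two known results.

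**Lemma 7 ([2]).** *Given $f\in[0,1]^{\mathcal D}$ satisfying all points of a set $Y$, a randomized polynomial time algorithm finds a subfamily of $\mathcal D$ of expected weight $O(w(f))$ that satisfies all points of $Y$.*

**Lemma 8 ([15]).** *Suppose each point of a finite set $Y$ lies in at most $\ell\ge1$ of $M$ given disks. In polynomial time, $Y$ can be partitioned into $O(1+M/\ell)$ groups, each of which meets $O(\ell)$ disks.*

Lemma 8 is Matoušek's shallow cutting lemma applied to the lifted instance. That lemma covers the points lying below at most $\ell$ of $M$ planes by $O(1+M/\ell)$ simplices, each crossed by $O(\ell)$ planes. Repeated disks are allowed, since a small perturbation of the planes changes no incidence.

### 4.1 Algorithm After the Preprocessing

Round the weights with $\varepsilon=1$. The distinct weights are then $w_1<\dots<w_J$, with $J\le1+\log\min\{\rho,m\}$. Guess a number $B=2^iw^*$, with $0\le i\le\lceil\log m\rceil$, that lies between the rounded optimum and twice that value. Consider the following linear system. All variables are in $[0,1]$, and $y_{xD}$ is present only for $x\in D$.

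$$
\begin{aligned}
&\sum_Dw(D)z_D\le B,\qquad \sum_xu_x\ge k,\qquad y_{xD}\le z_D,\qquad y_{xD}\le u_x,\\
&\sum_Dy_{xD}=d(x)u_x,\qquad \sum_Dw(D)y_{xD}\le Bu_x\qquad(x\in X).
\end{aligned}\tag{2}
$$

It is feasible: let $z$ indicate an optimal solution, $u$ its satisfied points, and $y$ a choice of $d(x)$ of its disks for each satisfied point $x$. Compute any solution of (2).

Let $L=\lceil\log N\rceil$. For $i=0,\dots,L$, define

$$X_i=\{x:2^{-i-1}<u_x\le2^{-i}\},\qquad z^i_D=\min\{1,2^{i+2}z_D\}.$$

A point in no $X_i$ has $u_x\le1/(2N)$, so

$$\sum_i2^{-i}|X_i|\ge k-\tfrac12.\tag{3}$$

Call $D$ *saturated* at level $i$ if $z^i_D=1$. The *templates* of level $i$ are the following vectors, for $1\le j\le J$ and $0\le a\le L$. Entries that are not specified are zero.

- The vector $f^{i,j}$ equals $z^i$ on the disks of weight at most $w_j$.
- The vector $f^{i,j,a}$ equals $1$ on the saturated disks of weight less than $w_j$, and equals $2^{-a}z^i$ on the disks of weight $w_j$.

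**Lemma 9.** *Every $x\in X_i$ is satisfied by a template $f$ of level $i$ with $w_x(f)\le5B$.*

*Proof.* We consider only disks containing $x$. The vector $\bar y_D=y_{xD}/u_x$ has total mass $d(x)$ and weight at most $B$. Moreover $\bar y\le z^i$, and $\bar y_D\le z^i_D/2$ when $D$ is not saturated.

Let $j$ be least such that $f^{i,j}$ satisfies $x$. Call a disk *light* if its weight is less than $w_j$. Let $b_1$, $b_2$ and $b_3$ be the $z^i$-masses of the saturated light disks, the unsaturated light disks, and the disks of weight $w_j$, respectively. Then $b_1+b_2<d(x)$. The cheapest vector of mass $d(x)$ bounded by $z^i$ thus agrees with $z^i$ on all light disks. Comparing it with $\bar y$ shows that the light disks contribute at most $B$ to $w_x(z^i)$. So if $b_3w_j\le2B$, then $f^{i,j}$ is the required template.

Suppose $b_3w_j>2B$. The number $g=d(x)-b_1$ is an integer greater than $b_2$. The vector $\bar y$ has mass at most $b_1+b_2/2$ on light disks, and hence mass at least $g/2$ on disks of weight at least $w_j$. Therefore $gw_j\le2B$, and $1\le g<b_3\le m$. Choose $a\in\{0,\dots,L\}$ with $g\le2^{-a}b_3<2g$. Then $f^{i,j,a}$ satisfies $x$, and $w_x(f^{i,j,a})\le B+2gw_j\le5B$. □

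**Lemma 10.** *If $i(f)$ denotes the level of a template $f$, then $\sum_f2^{-i(f)}w(f)=O(JLB)$.*

*Proof.* We have $2^{-i}w(z^i)\le4B$. So each of the $J(L+1)$ templates $f^{i,j}$ contributes at most $4B$. In the templates $f^{i,j,a}$, the disks of weight $w_j$ contribute at most $8B$ for each $i$, summed over all $j$ and $a$. For each of the $J(L+1)$ pairs $(j,a)$, the lighter saturated disks contribute, summed over all $i$, at most

$$\sum_Dw(D)\sum_{i:\,2^{-i}\le4z_D}2^{-i}\le8\sum_Dw(D)z_D\le8B.\qquad\square$$

Assign each point of $\bigcup_iX_i$ to one template given by Lemma 9. For a set $Y$ of points assigned to $f$, let $\mathrm{cost}(Y)=\sum_{D:\,D\cap Y\ne\emptyset}w(D)f_D$.

**Lemma 11.** *In polynomial time, the points assigned to $f$ can be partitioned into groups, each of cost $O(B)$, whose total cost is $O(w(f))$.*

*Proof.* If $w(f)\le B$, use one group. Otherwise, replace each disk $D$ by $\lceil m\,w(D)f_D/B\rceil\le m$ copies. There are at most $2m\,w(f)/B$ copies, and each assigned point lies in at most $6m$ of them. Lemma 8 gives $O(w(f)/B)$ groups. Each meets $O(m)$ copies and so has cost $O(B)$. □

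### 4.2 The Whole Algorithm

---

**Algorithm 2.** $Round(X,\mathcal D,d,k)$

**Input:** An instance of MinPartMC.

**Output:** A family satisfying at least $k$ points.

1. Run lines 2–5 for every guess of $w^*$ and $B$ for which (2) is feasible.
2. Solve (2), assign points to templates, and form the groups of Lemma 11.
3. Select nonempty groups in increasing order of $\mathrm{cost}(Y)/|Y|$ until they contain at least $k$ points.
4. For each disk $D$, let $f^*_D$ be the largest value $f_D$ over the templates $f$ of the selected groups meeting $D$, or $0$ if there is none.
5. Apply Lemma 7 to $f^*$ and the selected points.
6. Return a family of least original weight among those found.

---

**Theorem 2.** *Algorithm 2 runs in randomized polynomial time and returns a feasible solution of MinPartMC of expected weight $O\big((1+\log\min\{\rho,m\})\log N\big)\cdot opt$.*

*Proof.* By (3), the groups contain at least $k$ points in total, so line 3 is well defined. The vector $f^*$ satisfies every selected point, and so the output is feasible.

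Consider the correct guesses, for which $B\le8\,opt$. Take each group of level $i$ to the fractional extent $2^{-i}$. By (3), this collects at least $k-\frac12$ points. By Lemmas 10 and 11, it costs $O(JLB)$. The groups selected before the last one contain at most $k-1$ points, and by the order in line 3 they are a cheapest fractional way to collect that many. Hence they cost $O(JLB)$. The last group costs $O(B)$. Thus $w(f^*)=O(JLB)$, and Lemma 7 completes the proof. □

## 5 A Lower Bound for General Weights

We reduce from vertex cover. Write $vc(G)$ for the size of a minimum vertex cover of $G$. The PCP theorem of Dinur [6], followed by the linear size reductions of [17], gives the following.

**Lemma 12 ([6,17]).** *There are a constant $\gamma>0$ and a polynomial time reduction that maps a 3-CNF formula with $\nu$ clauses to a graph $G$ with $e\le\nu\,\mathrm{polylog}\,\nu$ edges and an integer $g\le e$. If the formula is satisfiable, then $vc(G)\le g$. Otherwise $vc(G)\ge g+\gamma e$.*

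The construction lets edges cross by using requirements of very different sizes. A point with a huge requirement is hardly affected by a much smaller family of disks passing over it. Weights give the large and small families the same total cost.

**A subdivision of $G$.** Delete isolated vertices and assume $e\ge2$. Fix an integer $\ell\ge1$, and let $b=\lceil e^{1/\ell}\rceil$ and $\kappa=2\ell+1$. We subdivide $G$ so that it can be laid out on few pages, an idea known from graph drawing (see [7]).

Number the edges with $\ell$ digits in base $b$, and split each edge into two half-edges. Let $\Lambda_0$ list the half-edges grouped by their end vertex. For $i=1,\dots,\ell$, obtain $\Lambda_i$ by stably sorting $\Lambda_{i-1}$ on the $i$-th least significant digit. This is radix sort, so the two halves of each edge are consecutive in $\Lambda_\ell$.

Replace each half-edge at a vertex $v$ by a path $v,S_0,C_1,S_1,\dots,C_\ell,S_\ell$, and join the two nodes $S_\ell$ belonging to the same edge. Call $S_i$ a *site* and $C_i$ a *connector* of layer $i$. In the resulting graph $G'$, every edge of $G$ has become a path with $2\kappa$ inner nodes.

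Arrange the sites on a line, layer after layer. Layer $i$ follows the order $\Lambda_i$ if $i$ is even, and the reverse order if $i$ is odd. The vertices of $G$ form *page* 0. For each layer $i\ge1$ and each digit value, the connectors of layer $i$ whose $i$-th digit has that value form one page. Number these pages $1,\dots,p$, where $p=\ell b$. The pages have at most $A=2e(\ell+1)$ nodes in total. Set

$$\zeta=\frac1{2(\kappa+1)e},\qquad R=A/\zeta,\qquad M=R^{p+1}.$$

Identify the sites, in order, with successive runs of $M$ consecutive integers. The *borders* of a site are the half-integers just before and just after its run.

The nodes $v_1,v_2,\dots$ of any page can be ordered and given nested intervals $I_1\supset I_2\supset\cdots$, with endpoints at borders, so that the sites adjacent to $v_i$ lie in $I_i\setminus I_{i+1}$. (The interval after the last one is empty.) On page 0, let $I_i$ run from the first site adjacent to $v_i$ to the end of layer 0. On any other page, let $I_i$ span the two sites adjacent to $v_i$. These intervals are nested because the sorting is stable and consecutive layers run in opposite directions.

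Let $Q_i$ be the monic quadratic vanishing at the endpoints of $I_i$, and let $P_{v_i}=Q_1+\dots+Q_i$. Suppose $x$ lies between the first and last integers of a site adjacent to $v_i$. Then $Q_j(x)\le-1/4$ for $j\le i$, and $Q_j(x)\ge1/4$ for $j>i$. Hence

$$P_v(x)\ge P_{v_i}(x)+\tfrac14\quad\text{for every other node $v$ on the same page.}\tag{4}$$

**Regions and points.** We first use regions above parabolas. Let $P^*$ be the maximum of $|P_v(x)|$ over all page nodes $v$ and all $x$ between the extreme borders, and let $\xi=1/(8(1+P^*))$. Each node of $G'$ receives regions of total weight one.

- A site receives the region $y\ge(x-a)^2$, of weight $1/M$, for each of its $M$ integers $a$.
- A node $v$ on page $j$ receives $R^j$ copies of the region $y\ge R^{2j}/4+\xi P_v(x)$, each of weight $R^{-j}$.

Each edge of $G'$ receives points.

- Suppose the edge joins a node $v$ on page $j$ to a site. Cut the site into *blocks* of $R^j$ consecutive integers. For each block, with midpoint $x$, create the point $\big(x,\ R^{2j}/4+\xi(P_v(x)+\frac18)\big)$ with requirement $R^j$.
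- Suppose the edge joins two sites. They form a block of $2M$ consecutive integers, with midpoint $x$. Create the point $(x,M^2)$ with requirement $M$.

All points must be satisfied, that is, $k=n$.

**Lemma 13.** *Among the regions of sites, each point lies in exactly those of its block. Among the regions of page nodes, a point created for $v$ on page $j$ lies in exactly those of $v$ and those of pages $0,\dots,j-1$. A point created for two sites lies in all regions of page nodes. The same incidences can be realized by disks.*

*Proof.* The point of a block of $\mu$ integers with midpoint $x$ has height within $1/8$ of $\mu^2/4$. If $a$ is in the block, then $(x-a)^2\le(\mu-1)^2/4\le\mu^2/4-1/4$. Otherwise $(x-a)^2\ge(\mu+1)^2/4\ge\mu^2/4+3/4$. This proves the first statement.

Incidences within a page follow from (4). The points and parabolas of page $j$ stay within $1/8$ of height $R^{2j}/4$ over the relevant range. These heights, and the height $M^2$, differ from each other by at least $3/4$. This gives the remaining incidences. It also shows that every point has vertical distance at least $\xi/8$ from every parabola.

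Let $\sigma>0$, and move each point $(x,y)$ to $(x,\sigma y)$. Replace each region $y\ge Q(x)$, where $Q$ has leading coefficient $\alpha>0$, by the set $\{(x,y):y\ge\sigma(Q(x)+\alpha y^2)\}$. The point $(x,\sigma y)$ lies in this set exactly when $y\ge Q(x)+\alpha\sigma^2y^2$. So no incidence changes if $\alpha\sigma^2y^2<\xi/8$ for all points and regions, which holds for some $\sigma=M^{-O(1)}$. In the new inequality, $x^2$ and $y^2$ have the same positive coefficient, and some point satisfies it strictly. Hence the set is a disk. □

No point lies on a circle, so the copies may be perturbed into distinct disks. The instance can be built in time polynomial in its size $N$, and

$$\log N=O(\ell\,b\log(e\ell)).\tag{5}$$

**Lemma 14.** *The instance has $\kappa e+vc(G)-\frac12\le opt\le\kappa e+vc(G)$.*

*Proof.* A vertex cover of $G$ extends to one of $G'$ by adding $\kappa$ inner nodes on each path. Taking all regions of these nodes satisfies every point. This gives the upper bound.

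Conversely, take a feasible solution, and let $f(v)$ be the fraction of the regions of a node $v$ that it selects. Its weight is $\sum_vf(v)$. The pages below page $j$ have at most $AR^{j-1}=\zeta R^j$ regions, and all pages together have at most $\zeta M$. Apply Lemma 13 to the points of an edge $uv$ of $G'$ and average over its blocks. We obtain

$$f(u)+f(v)\ge1-\zeta.$$

A vertex of $G$ has a single region, so its value is 0 or 1. Let $C$ be the set of vertices with value 1, and let $e_0$ be the number of edges of $G$ with no end in $C$. Then $|C|+e_0\ge vc(G)$.

Pairing consecutive inner nodes shows that the inner nodes of each path have total value at least $\kappa(1-\zeta)$. If both ends of the path have value 0, pairing all its $2\kappa+2$ nodes improves this to $(\kappa+1)(1-\zeta)$. So the solution has weight at least

$$(1-\zeta)(\kappa e+e_0+|C|)\ge(1-\zeta)(\kappa e+vc(G))\ge\kappa e+vc(G)-\tfrac12,$$

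where the last step uses $vc(G)\le e$. □

**Theorem 3.** *The following hold for MinPartMC with unrestricted weights and requirements, even when $k=n$.*

*(a) Under ETH, for every integer $c\ge1$ there is an $\varepsilon>0$ such that no $(1+\varepsilon)$-approximation runs in time $2^{O(\log^cN)}$. In particular, there is no PTAS.*

*(b) Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$, no approximation scheme runs in time $2^{\mathrm{poly}(\log N,1/\varepsilon)}$.*

*Proof.* Apply the construction to the graph of Lemma 12, where we may assume $e>1/\gamma$. Let $\varepsilon=\gamma/(2(\kappa+1))$. If the formula is satisfiable, then $opt\le\kappa e+g$. Otherwise

$$opt\ge\kappa e+g+\gamma e-\tfrac12>(1+\varepsilon)(\kappa e+g).$$

So a $(1+\varepsilon)$-approximation decides satisfiability.

For (a), take $\ell=2c$. Then $\varepsilon$ is a constant, and (5) gives $\log^cN=O(\sqrt e\log^ce)=o(\nu)$. The formula would be decided in time $2^{o(\nu)}$, which contradicts ETH by the sparsification lemma [8].

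For (b), take $\ell=\lceil\log e\rceil$. Then $b=2$, $\log N=O(\log^2e)$ and $1/\varepsilon=O(\log e)$. The formula would be decided in quasi-polynomial time. □

## 6 Conclusion

Geometry does make partial multi-cover easier. For disks, the problem has a polylogarithmic ratio in randomized polynomial time, and it has a QPTAS whenever the weight ratio or the maximum requirement is polylogarithmic. When both are unrestricted, ETH excludes a PTAS even for full multi-cover.

Two questions remain open. Our scheme takes quasi-polynomial time, and we do not know whether the unit weight problem has a PTAS. We also do not know whether the weighted problem has a constant ratio, as weighted partial cover and weighted multi-cover each do.
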